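# A Causal Jammer Separates the Strong and Semantic Secrecy Capacities of Memoryless Arbitrarily Varying Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boche, Cai, Chen and Geitz proved that the strong and semantic secrecy capacities of a finite arbitrarily varying wiretap channel (AVWC) agree when the jammer does not see the channel input. We show that this fails when he sees the input causally. Throughout, the jammer acts only on the eavesdropper's channel, and there is no common randomness. On Wyner's binary symmetric wiretap channel, a jammer who knows the past inputs and can merely block the eavesdropper's signal leaves the strong secrecy capacity unchanged and makes the semantic secrecy capacity zero. For every finite AVWC with a noiseless main channel and a causal jammer, we determine both capacities by single-letter formulas. For the binary example with a noiseless main channel, we show that the longest semantically secure message has $\Theta(\sqrt n\log n)$ bits, and we find the exact gap between the capacities as a function of the jammer's memory.

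**Index Terms:** arbitrarily varying wiretap channel, causal jammer, strong secrecy, semantic secrecy, covert communication.

## I. Introduction

This paper asks how far the equality of strong and semantic secrecy capacities extends. Boche, Cai, Chen and Geitz [1] proved it for finite AVWCs whose jammer knows only the code, and mentioned knowledge of the input as a possible stronger assumption. Their counterexample for general AVWCs (GAVWCs) acts on a whole block at once, with channels indexed by arbitrary subsets of $\{0,1\}^n$ of a given size. One could therefore hope that the equality survives whenever the channel law is finite and memoryless. We show that it does not, even for binary alphabets.

### A. Literature Review

The wiretap channel is due to Wyner [2]. Bellare, Tessaro and Vardy [3] introduced semantic security for it and showed that this costs no rate on binary symmetric channels. Semantic secrecy capacities were then studied for the wiretap channel of type II [4] and for type-constrained states [5], [6].

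The closest work is [1]. Besides the equality for AVWCs, it bounds the gap between the two capacities of a GAVWC by the growth rate of the double logarithm of the number of channels, under a mild condition on the transition probabilities. We know of no earlier published separation of the two capacities for a classical channel with a finite memoryless law.

Janda, Wiese, Jorswieck and Boche [7] study strong secrecy with common randomness against a jammer who knows the whole codeword in advance. They exclude cooperation between jammer and eavesdropper, remarking that it would make the capacity zero. We allow them a joint strategy but require causality. For reliability alone, causal jammers are treated in [8].

Our codes use several known ideas. Inverting an extractor is standard [3], [6], [9], and [6] suggests sending the seed last so that the adversary cannot adapt to it. Here that is not enough, since the jammer can signal while the seed is being sent. We therefore hide the seed by the methods of covert communication [10], [11], using pulse positions as in [12].

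### B. Connections to Cryptography

Call the sender, receiver, jammer and eavesdropper Alice, Bob, James and Eve. In the distinguishing game, James and Eve agree on a candidate message. James waits until the transmitted prefix makes it unusually likely, and then uses the states to alert Eve. We show that Alice cannot stop this by postponing information to the end of the block.

For a uniform message, postponing works. James has no candidate to watch for, and he learns the message only when it is too late to report it.

This resembles quantum information locking, which also produces a gap between two secrecy capacities [9]. There Eve must measure her system before she has the unlocking information. Our model is classical, and causality plays the role of the measurement.

### C. Main Contributions

For a causal James who acts only on Eve's channel, we answer three questions.

- Can the two capacities of a finite memoryless AVWC differ?
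- For which channels do they differ, and by how much?
- How much semantic secrecy remains, and how much memory does James need?

Theorem 1 answers the first with a binary channel on which the whole capacity is lost. Theorem 2 answers the second for noiseless main channels. Theorems 3 and 4 answer the third for the binary example with a noiseless main channel. They also show that the gap bound of [1] is approached by binary memoryless channels at every exponent in $(0,1]$.

## II. Definitions

Logarithms are binary, $h$ is the binary entropy, $D$ is divergence and $\mathrm{SD}$ is total variation distance. We write $x^t=(x_1,\dots,x_t)$ and $\mathbf x=x^n$.

Let $W:\mathcal X\to\mathcal Y$ and $V_s:\mathcal X\to\mathcal Z$, $s\in\mathcal S$, be channels, with all four sets finite. The main channel $W$ is *noiseless* if $Y=X$.

**Definition 1.** A *causal strategy* $f$ consists of maps $f_i:\mathcal X^i\to\mathcal S$. Under $f$, Bob's channel is $W^n$ and Eve's channel is
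$$V_f(\mathbf z|\mathbf x)=\prod_{i=1}^n V_{f_i(x^i)}(z_i|x_i).$$
The strategy has *width* $w$ if it is computed by a time-varying automaton with at most $w$ memory states that reads $x_i$ and outputs $f_i(x^i)$.

Eve knows the code and $f$, but does not observe the states. The pairs $(W^n,V_f)$ form a GAVWC in the sense of [1], and all its memory comes from James.

**Definition 2.** A code has $N$ messages, a stochastic encoder and a deterministic decoder $\psi$. Alice and Bob share no randomness. The capacity $C_{a-str}$ is the supremum of rates achievable with vanishing average error and with $\max_f I(U;\mathbf Z)\to0$ for a uniform message $U$.

The capacities $C_{m-mis}$ and $C_{m-ind}$ require vanishing maximal error and, respectively,
$$\max_{f,P_U}I(U;\mathbf Z)\to0,\qquad \mathrm{Adv}^{DS}:=\max_{f,u,u'}\mathrm{SD}(P_{\mathbf Z|u},P_{\mathbf Z|u'})\to0 .$$

By [3], the semantic secrecy capacity satisfies $C_{m-mis}\le C_{m-sem}=C_{m-ind}$. We prove lower bounds for $C_{m-mis}$ and upper bounds for $C_{m-ind}$. Every formula for $C_{m-sem}$ below therefore holds for all three.

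**Definition 3.** A letter $x$ is *rigid* if $V_s(\cdot|x)$ does not depend on $s$. The set of rigid letters is $\mathcal X_0$. The channel is *hiding* if there are a rigid letter $x_0$ and a letter $x_1\ne x_0$ such that $V_s(z|x_1)$ is independent of $s$ for every output $z$ that has probability zero under $x_0$.

A channel with two rigid letters is hiding. If $|\mathcal X|\ge2$ and all transition probabilities are positive, one rigid letter suffices.

For a distribution $P$ on $\mathcal X$, put
$$G(P)=\max_{Q}I(X,S;Z),\qquad F(P)=H(P)-G(P),\qquad F^*=\max\{0,\max_PF(P)\},$$
where $(X,S,Z)\sim P(x)Q(s|x)V_s(z|x)$. The functions $G$ and $F$ are continuous. On the set $\mathcal P(\mathcal X_0)$ of distributions supported on rigid letters, $F(P)=H(X|Z)$ is nonnegative and concave.

**Definition 4.** For $0\le p<d<1/2$, the *shutter channel* has binary alphabets and
$$Y_i=X_i\oplus B_i,\qquad Z_i=(S_iX_i)\oplus B_i',$$
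where $B_i\sim\mathrm{Bernoulli}(p)$ and $B_i'\sim\mathrm{Bernoulli}(d)$ are independent noise variables.

Its only rigid letter is $0$. Since $S_i$ matters only when $X_i=1$, James needs to know only $X^{i-1}$ on this channel.

## III. Main Results

If James does not see the input, his best use of the shutter is to leave it open. Both capacities then equal $h(d)-h(p)$ [2], [3]. Knowledge of the past changes exactly one of them.

**Theorem 1.** *For the shutter channel with a causal jammer,*
$$C_{a-str}=h(d)-h(p),\qquad C_{m-sem}=0 .$$

The gap approaches one bit, the most that a binary input allows, when $p=0$ and $d\to1/2$. The next theorem answers the second question.

**Theorem 2.** *For every finite AVWC with a noiseless main channel and a causal jammer:*

1. *$C_{a-str}=F^*$ if the channel is hiding, and $C_{a-str}=0$ otherwise.*
2. *If $\mathcal X_0\neq\emptyset$ and $F^*>0$, then*
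$$C_{m-sem}=F^*\max_{P\in\mathcal P(\mathcal X_0)}\frac{H(P)}{F^*+G(P)}. \tag{1}$$
*Otherwise $C_{m-sem}=0$.*

The fraction in (1) is at most one, with equality exactly when $F(P)=F^*$. This gives a criterion.

**Corollary 1.** *In the setting of Theorem 2, suppose $C_{a-str}>0$. Then the two capacities are equal if and only if $F$ has a maximizer supported on rigid letters. Moreover, $C_{m-sem}=0$ if and only if exactly one letter is rigid.*

We turn to the third question.

**Theorem 3.** *Let James be causal.*

1. *Suppose at most one letter is rigid, and fix $\lambda,\mu\geq0$ with $\lambda+\mu<1$. For any main channel, codes with average error at most $\lambda$ and $\mathrm{Adv}^{DS}\le\mu$ have $\log N=O(\sqrt n\log n)$.*
2. *For the shutter channel with $p=0$ and any fixed $\mu>0$, there are zero-error codes with $\log N=\Omega(\sqrt n\log n)$ for which both $\mathrm{Adv}^{DS}$ and $\max_{f,P_U}I(U;\mathbf Z)$ are at most $\mu$.*

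**Theorem 4.** *For the shutter channel with $p=0$, restrict James to width $\lfloor2^{na}\rfloor$, where $0<a\le1$. Then*
$$C_{a-str}=h(d),\qquad C_{m-sem}=\min\{h(d),1-a\}.$$
*The set $\mathcal V^{G,n}$ of wiretap channels satisfies $\frac1n\log\log|\mathcal V^{G,n}|\to a$.*

Here [1, Theorem 3] bounds the gap by $a$. The true gap is $\max\{0,a-1+h(d)\}$, which tends to $a$ as $d\to1/2$.

Two lemmas carry the main ideas. The first describes the attack. For a uniform message $U$, let $\pi(u|x^t)=\Pr\{U=u\mid X^t=x^t\}$. Given $1\le k\le n$, let $\tau=\tau(\mathbf x)$ be the largest $t$ such that $x_{t+1},\dots,x_n$ contains $k$ non-rigid letters. Put $\tau=0$ if there is no such $t$. The expression $\pi(U|X^\tau)$ means $\pi(U|X^t)$ evaluated at $t=\tau(\mathbf X)$.

**Lemma 1.** *There is $\gamma>0$, depending only on $\{V_s\}$, such that the following holds for every $A>1$ and every code for the noiseless main channel with average error $\lambda$ and $\mathrm{Adv}^{DS}\le\mu$. With $\delta=\mu+A^{-1}+2e^{-\gamma^2k^2/(8n)}$,*
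$$\Pr\{\psi(\mathbf X)=U,\ \pi(U|X^\tau)>A/N\}\le\delta. \tag{2}$$
*If at most one letter is rigid, then*
$$1-\lambda\le\delta+(n+1)\left(\frac{en|\mathcal X|}{k}\right)^k\frac AN. \tag{3}$$
*If security is assumed only against width $w>2$, both bounds hold with $|\mathcal X|^n/(N(w-2))$ added to $\delta$.*

The second lemma concerns the following *pulse code* for a digit $t\in\mathbb Z_L$. Alice uses $g$ frames of $L$ slots each. She draws $J\in\mathbb Z_L^g$ uniformly subject to $J_1+\dots+J_g=t$, and places a pulse in slot $J_i$ of frame $i$.

**Lemma 2.** *Let $c\ge1$. Suppose that, given $J=j$, the slot outputs are independent, empty slots have law $P_0$, and pulse $i$ has a law $P_{j,i}\le cP_0$ that may depend on all of $j$. Then the divergence of the output law from $P_0^{gL}$ is at most*
$$\log\left[(1+c/L)^g+c^gL^{1-g}\right]. \tag{4}$$

All proofs are in the appendices.

## IV. Concluding Remarks and Discussions

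### A. Comparison of capacity results

The equality for AVWCs in [1] cannot be extended to jammers who see past inputs. Nor can its gap bound, as a function of the number of strategies, be improved by assuming a binary memoryless law. Theorem 4 is consistent with [1] in that the gap requires exponential width.

For noiseless main channels, rigid letters decide the outcome. With none, both capacities vanish. With one, only the strong secrecy capacity can be positive. With two or more, both are positive when $F^*>0$. A rigid letter is natural when James can only attenuate or reflect Alice's signal, because he then has no influence while she is silent.

We do not determine the capacities for general noisy main channels, or for strictly causal jammers on general channels. The constant in Theorem 3 is also open.

### B. Insights into cryptographic problems

On the shutter channel, no transformation can turn the strongly secure codes into semantically secure codes of positive rate. Using a strongly secure message as a one-time pad does not help, because James has seen the pad and can signal while the ciphertext is sent.

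Formula (1) identifies the optimal repair for a noiseless main channel. Alice generates a key using all letters, and sends everything that depends on the message using rigid letters only.

## Appendix A: Proof of Lemma 1

Choose $\varphi:\mathcal Z\to[-1,1]$ such that $\sum_z\varphi(z)V_s(z|x)$ is nonconstant in $s$ for every non-rigid $x$. This only requires avoiding finitely many hyperplanes. There are then states $s_x^+,s_x^-$ and $\gamma>0$ with
$$m(x):=\tfrac12\sum_z\varphi(z)\big[V_{s_x^+}(z|x)-V_{s_x^-}(z|x)\big]\ge\gamma\qquad(x\notin\mathcal X_0). \tag{5}$$
For rigid $x$, choose these states arbitrarily, so that $m(x)=0$.

Fix a message $u$ and draw independent uniform signs $\sigma_1,\dots,\sigma_n$. James raises an *alarm* at the first $t$ for which $x^t$ is a prefix of a word in $\psi^{-1}(u)$ and $\pi(u|x^t)>A/N$. He uses the state $s_{x_i}^+$ up to the alarm and $s_{x_i}^{\sigma_i}$ afterwards. Eve accepts if $\sum_i\sigma_i\varphi(Z_i)\ge\gamma k/2$. For each $\sigma$, this is a causal strategy together with a test.

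Given $\mathbf x$, the terms $\sigma_i\varphi(Z_i)$ are independent and lie in $[-1,1]$. Their mean is $0$ up to the alarm and $m(x_i)$ afterwards.

Let $E$ be the event in (2). On $E$ we have $\tau\ge1$, because $A>1$. Hence on $E\cap\{U=u\}$ the alarm comes by time $\tau$, and at least $k$ non-rigid letters follow it. With $\eta=e^{-\gamma^2k^2/(8n)}$, Hoeffding's inequality gives, for all $u'$,
$$\Pr\{\text{accept}\mid u\}\ge\Pr\{E\mid u\}-\eta,\qquad \Pr\{\text{accept}\mid u'\}\le\Pr\{\text{alarm}\mid u'\}+\eta .$$
The two acceptance probabilities differ by at most $\mu$, since this holds for each $\sigma$.

Average over $u'$. Under the law of $\mathbf X$, the process $N\pi(u|X^t)$ is a nonnegative martingale of mean one. Doob's inequality bounds the averaged alarm probability by $1/A$. Thus $\Pr\{E\mid u\}\le\delta$, which proves (2).

The strategy has width $|\psi^{-1}(u)|+2$: it remembers a prefix, or that it has left the set of prefixes, or that the alarm has occurred. At most $|\mathcal X|^n/(w-2)$ messages have $|\psi^{-1}(u)|>w-2$. Discarding them gives the version for width $w$.

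Finally, suppose at most one letter is rigid. For a given value of $\tau$ and a given prefix $x^\tau$, there are at most $\sum_{j\le k}\binom nj|\mathcal X|^j\le(en|\mathcal X|/k)^k$ possible suffixes. If $\pi(\psi(\mathbf x)|x^\tau)\le A/N$, then
$$\Pr\{\mathbf X=\mathbf x,\ U=\psi(\mathbf x)\}\le\Pr\{X^t=x^t\}\,A/N,\qquad t=\tau(\mathbf x).$$
Summing over $t$, prefixes and suffixes, and adding (2), gives (3). ∎

## Appendix B: Proof of Lemma 2

Let $\Lambda$ be the likelihood ratio with respect to $P_0^{gL}$, and let $J'$ be an independent copy of $J$. By Jensen's inequality the divergence is at most $\log\mathbb E_0\Lambda^2$, where $\mathbb E_0$ is expectation under $P_0^{gL}$. A slot that is not occupied under both $J$ and $J'$ contributes a factor one. Therefore
$$\mathbb E_0\Lambda^2=\mathbb E\prod_{i:J_i=J_i'}\sum_z\frac{P_{J,i}(z)P_{J',i}(z)}{P_0(z)}\le\sum_{B\subseteq\{1,\dots,g\}}c^{|B|}\Pr\{J_B=J_B'\}.$$
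The last probability is $L^{-|B|}$ for $|B|<g$ and $L^{1-g}$ for $|B|=g$. This gives (4). ∎

**Remark 1.** We send several digits consecutively, with independent positions. Given the positions for earlier digits, a causal James chooses the states for the current digit as a function of its positions $J$. By the chain rule and convexity, divergence bounds that hold for every such function add over the digits.

## Appendix C: Three Coding Lemmas

We use the continuity of entropy in the following form. If a pair of variables on alphabets of size $2^{O(n)}$ is within distance $\delta\le1/2$ of a product law, their mutual information is $O(n\delta+h(\delta))$.

Let $\mathcal C_n\subseteq\mathcal X^n$ consist of words of one type, and let these types converge to $P$. For every $\epsilon>0$ there is a strictly positive law $\rho$ on $\mathcal Z$ with
$$\sum_xP(x)\max_sD(V_s(\cdot|x)\|\rho)\le G(P)+\epsilon .$$
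To see this, apply the minimax theorem to $\sum_{x,s}P(x)Q(s|x)D(V_s(\cdot|x)\|\rho)$ over all $Q$ and all $\rho\ge(1-2^{-\epsilon})/|\mathcal Z|$. For each $Q$, mixing its output law with the uniform law gives a value at most $I(X,S;Z)+\epsilon$.

Hoeffding's inequality now yields, uniformly in $f$ and $\mathbf x\in\mathcal C_n$,
$$\Pr\big\{V_f(\mathbf Z|\mathbf x)>2^{n(G(P)+2\epsilon)}\rho^n(\mathbf Z)\ \big|\ \mathbf x\big\}\le2^{-\Omega(n)}. \tag{6}$$

**Lemma 3.** *Let $0<R<\liminf\frac1n\log|\mathcal C_n|-G(P)$. For large $n$ there is a map $\mathrm{Ext}:\mathcal C_n\times\mathcal T\to\{0,1\}^{\lfloor nR\rfloor}$, with $\log|\mathcal T|=O(\log n)$, with the following property. If $\mathbf X,T$ are independent and uniform and $K=\mathrm{Ext}(\mathbf X,T)$, then for every $f$,*
$$\mathrm{SD}(P_{KT\mathbf Z},\ \mathrm{Unif}\times P_{T\mathbf Z})\le2n^{-3}.$$

*Proof.* We use the existence of strong extractors [13, Theorem 6.17]. For $k<m$ and $\delta>0$, there is a map $\mathrm{Ext}$ with $m$ input bits, at most $\log m+2\log(1/\delta)+O(1)$ seed bits and $k-2\log(1/\delta)-O(1)$ output bits. Whenever all point probabilities of the input are at most $2^{-k}$, its output and the independent uniform seed are jointly within $\delta$ of uniform.

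Take $k=\lfloor\log|\mathcal C_n|-n(G(P)+3\epsilon)\rfloor$. We have $\Pr\{P_{\mathbf Z}(\mathbf Z)<2^{-n\epsilon}\rho^n(\mathbf Z)\}\le2^{-n\epsilon}$. With (6), this shows that $P_{\mathbf X|\mathbf Z}(\mathbf X|\mathbf Z)\le2^{-k}$ except with exponentially small probability.

Redistribute the excess mass for each $\mathbf z$. This produces posteriors bounded by $2^{-k}$, at exponentially small average distance from the true ones. Apply the extractor with $\delta=n^{-3}$ and small $\epsilon$, and truncate its output. ∎

The next lemma is a version of the usual soft-covering argument; compare [4].

**Lemma 4.** *Let $a\ge0$, and let $\mathcal F_n$ be sets of strategies with $\log|\mathcal F_n|\le2^{na+o(n)}$. Let $\beta>\max\{G(P),a\}$ and $0<R<H(P)-\beta$. For large $n$ there are $\lceil2^{nR}\rceil$ lists, each with $M=2^{\lceil n\beta\rceil}$ words over the support of $P$, such that:*

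1. *For each $f\in\mathcal F_n$, the output law of a uniform entry of any list is within $2n^{-3}$ of a law that depends only on $f$.*
2. *In each list, all but a uniformly vanishing fraction of the entries occur only once in the whole collection.*

*Proof.* Draw twice as many lists, with independent uniform entries from a full type class $\mathcal C_n$ over the support of $P$. Split $V_f=V'+V''$, where $V''$ is the part exceeding the threshold in (6).

Consider the expected $\ell_1$ distance between a list's output law and its mean. The part $V''$ contributes $2^{-\Omega(n)}$. By the Cauchy–Schwarz inequality, the part $V'$ contributes at most
$$\sum_{\mathbf z}\sqrt{\mathbb E\,V'(\mathbf z|\mathbf X)^2/M}\le\sqrt{2^{n(G(P)+2\epsilon)}/M},$$
which is exponentially small for small $\epsilon$.

Changing one entry changes the total variation distance by at most $1/M$. By McDiarmid's inequality, that distance exceeds $2n^{-3}$ with probability at most $e^{-2Mn^{-6}}$. Since $\beta>a$, a union bound gives property 1 with probability $1-o(1)$.

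Since $R+\beta<H(P)$, the expected fraction of repeated entries is exponentially small. Apply Markov's inequality and keep the better half of the lists. ∎

A channel has a *seed carrier* if, for any sets $\mathcal T$ of size polynomial in $n$, there are codes for $t\in\mathcal T$ with length $o(n)$, vanishing maximal error, and
$$\max_{t,f}D(P_{\mathbf Z|t}\|\Pi_t)\to0$$
for some laws $\Pi_t$ that do not depend on $f$.

**Lemma 5.** *Suppose the channel has a seed carrier, and the codes $\mathcal C_n$ have vanishing maximal error over $W$. Then $C_{a-str}\ge\liminf\frac1n\log|\mathcal C_n|-G(P)$.*

*Proof.* Take $\mathrm{Ext}$ from Lemma 3. Given $u$, Alice draws $(\mathbf X,T)$ uniformly from $\mathrm{Ext}^{-1}(u)$, or arbitrarily if this set is empty. She sends $\mathbf X$, and then sends $T$ with the seed carrier. Other block lengths are reached by padding at the front with a fixed letter.

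For uniform $U$, the law of $(U,\mathbf X,T)$ is within $2n^{-3}$ of the law of $(K,\mathbf X,T)$ in Lemma 3. Bob decodes both parts and applies $\mathrm{Ext}$, so his average error vanishes.

Let $\mathbf Z_1,\mathbf Z_2$ be Eve's outputs in the two parts. By causality, the states in the first part depend only on $\mathbf X$. Lemma 3 therefore puts $(U,(T,\mathbf Z_1))$ within $4n^{-3}$ of a product law. Given $\mathbf X$, James uses a causal strategy on the second part. Hence, uniformly in $f$,
$$I(U;\mathbf Z_1\mathbf Z_2)\le I(U;T\mathbf Z_1)+I(U\mathbf X;\mathbf Z_2|T\mathbf Z_1)\le O(n^{-2})+\mathbb E\,D(P_{\mathbf Z_2|\mathbf X,T}\|\Pi_T)\to0.\qquad∎$$

## Appendix D: Proof of Theorem 1

**Converses.** The strategy $S_i\equiv1$ gives Wyner's channel, so $C_{a-str}\le h(d)-h(p)$.

For semantic secrecy, give $\mathbf X$ to Bob and let him use the maximum a posteriori decoder. This does not increase the average error. Apply (3) with $k=\lceil n^{2/3}\rceil$ and $A=n$. If $\lambda,\mu\to0$, it gives $\log N=o(n)$.

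**Achievability.** For uniform $P$ we have $G(P)=1-h(d)$, since $H(Z|X,S)=h(d)$ and $S\equiv1$ makes $Z$ uniform. Constant-composition codes with types tending to $P$ achieve every rate below $1-h(p)$. By Lemma 5, it remains to construct a seed carrier.

Let $\Delta(q)=(1-2q)\log\frac{1-q}q$, with $\Delta(0)=\infty$. This is the divergence between the two output laws of a binary symmetric channel with crossover probability $q$. Choose
$$\Delta(d)<b_1<b_2<\Delta(p),\qquad L=\lfloor\sqrt n\rfloor,\qquad \ell=\lceil(\log L)/b_2\rceil,$$
and a constant $g$ with $gb_1/b_2<g-1$.

Write the seed as $O(1)$ digits in $\mathbb Z_L$ and use the pulse code. A pulse is the word $1^\ell$ and an empty slot is $0^\ell$. The total length is $O(\sqrt n\log n)$.

By Stein's lemma, Bob can test a slot with miss probability $o(1)$ and false-alarm probability $o(2^{-\ell b_2})=o(1/L)$. There are $O(1)$ pulses and $O(L)$ slots, so his error vanishes.

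Let $P_0$ be Eve's law for an empty slot. Under any state pattern, the log-likelihood ratio of a pulse against $P_0$ is a sum of $\ell$ independent bounded terms, with total mean at most $\ell\Delta(d)$. It exceeds $\ell b_1$ with probability at most some $\eta=2^{-\Omega(\ell)}$ that is independent of the pattern. Conditioning on the complementary event, we can write the pulse law as $(1-\eta)V'+\eta V''$, where
$$V'\le cP_0,\qquad c=2^{\ell b_1+1}=O(L^{b_1/b_2}).$$

For one digit, all $g$ pulses use $V'$ with probability at least $1-g\eta$, independently of $J$. In that case Lemma 2 applies, and (4) tends to zero by the choice of $g$. In the remaining case the likelihood ratio against $P_0^{gL}$ is at most $d^{-g\ell}$. By convexity, the divergence for one digit is at most $o(1)+g^2\eta\ell\log(1/d)=o(1)$. Remark 1 completes the proof. ∎

## Appendix E: Proof of Theorem 2

### A. Achievability in Part 1

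Suppose the channel is hiding and $F^*>0$. Take full type classes approaching a maximizer of $F$. By Lemma 5, it suffices to construct a seed carrier.

Let $P_0$ be the output law of $x_0$. Splitting $V_s(\cdot|x_1)$ into its parts outside and inside the support of $P_0$ gives
$$V_s(\cdot|x_1)=\theta V^*+(1-\theta)V_s'.$$
Here $\theta$ and $V^*$ do not depend on $s$, and $V_s'\le cP_0$ for a constant $c$.

Use the pulse code with pulse $x_1$, empty slot $x_0$, $L=\lfloor\sqrt n\rfloor$ and $g=\lceil\log n\rceil$. The seed has $O(1)$ digits, the length is $o(n)$, and Bob makes no error.

Each pulse is independently *exposed*, meaning that it uses $V^*$, with probability $\theta$. Let $\Pi_t$ be the output law obtained by replacing every $V'_s$ with $P_0$. It does not depend on James.

For one digit, condition both laws on the set of exposed pulses and their positions. The exposed frames then have the same law under both and are independent of the other frames. If $m\ge1$ pulses are not exposed, their positions are uniform subject to a prescribed sum, so Lemma 2 applies with $m$ frames. The conditional divergence is therefore:

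- zero if $m=0$;
- $O(1)$ if $m=1$, which has probability $g(1-\theta)\theta^{g-1}=o(1)$;
- at most $\log(e^{gc/L}+c^2/L)=o(1)$ if $m\ge2$ and $L\ge c$.

Joint convexity and Remark 1 give a seed carrier.

### B. Channels that are not hiding

Such a channel has at most one rigid letter. If it has one, call it $x_0$ and let $\mathcal Z_0$ be its output support. Otherwise choose any $x_0$ and put $\mathcal Z_0=\emptyset$.

For each non-rigid $x$, the restriction of $V_s(\cdot|x)$ to $\mathcal Z\setminus\mathcal Z_0$ depends on $s$. We may therefore choose $\varphi$ in (5) to vanish on $\mathcal Z_0$.

Draw independent uniform signs $\sigma(u,i)$. At time $i$, James computes $\hat u_i=\psi(x^i,x_0,\dots,x_0)$ and uses the state $s_{x_i}^{\sigma(\hat u_i,i)}$. Consider
$$\Psi(u,\mathbf z)=\sum_{i=1}^n\sigma(u,i)\varphi(z_i)\prod_{j>i}\mathbf 1\{z_j\in\mathcal Z_0\}.$$
At most one term is nonzero, so $|\Psi|\le1$. For fixed $u$ and $\mathbf x$, averaging over the signs and the noise gives
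$$\mathbb E[\Psi(u,\mathbf Z)\mid\mathbf x]=\sum_i\mathbf 1\{u=\hat u_i\}\,m(x_i)\prod_{j>i}\Pr\{Z_j\in\mathcal Z_0\mid\mathbf x\}.$$

Each term lies in $[0,1]$. If $\psi(\mathbf x)=u$ and $\mathbf x$ contains a non-rigid letter, the term at the last such letter is at least $\gamma$. At most one word contains no non-rigid letter. Thus $\mathbb E\Psi(U,\mathbf Z)\ge\gamma(1-\lambda-1/N)$ for a code with average error $\lambda$.

For an independent uniform $U'$ we have $\mathbb E\Psi(U',\mathbf Z)\le n/N$. So some choice of signs gives
$$2\,\mathrm{SD}(P_{U\mathbf Z},P_UP_{\mathbf Z})\ge\gamma(1-\lambda-1/N)-n/N.$$
By Pinsker's inequality, strong secrecy is impossible at any positive rate.

### C. The bound $C_{a-str}\le F^*$

Consider codes with $\lambda\to0$ and $\max_f\mathrm{SD}(P_{U\mathbf Z},P_UP_{\mathbf Z})\to0$. The latter follows from either strong or distinguishing secrecy. Write $\pi_f$ for posteriors given $\mathbf Z$. We have
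$$\Pr\{\pi(U|\mathbf X)<1/2\}\le2\lambda,\qquad \Pr\{\pi_f(U|\mathbf Z)>2/N\}\le2\,\mathrm{SD}(P_{U\mathbf Z},P_UP_{\mathbf Z}). \tag{7}$$
The first bound holds because a decision with posterior below $1/2$ is more often wrong than right. The second holds because $P_{U\mathbf Z}\le2(P_{U\mathbf Z}-P_UP_{\mathbf Z})$ on the event in question.

Since $\pi_f(\mathbf X|\mathbf Z)\pi(U|\mathbf X)\le\pi_f(U|\mathbf Z)$, we get, with probability $1-o(1)$ uniformly in $f$,
$$N\le4/\pi_f(\mathbf X|\mathbf Z). \tag{8}$$

We now choose $f$ at random. Let $P_i$ be the law of $X_i$ given $X^{i-1}$, and let $Q_i$ attain $G(P_i)$, with output law $\rho_i$. All three are functions of the prefix. Draw $f_i(x^i)\sim Q_i(\cdot|x_i)$ independently for all $i$ and all prefixes of positive probability.

Given $(X^{i-1},S^{i-1},Z^{i-1})$, the triple $(X_i,S_i,Z_i)$ has law $P_i(x)Q_i(s|x)V_s(z|x)$. Therefore the three variables
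$$\xi_i=\log\frac{\rho_i(Z_i)}{P_i(X_i)V_{S_i}(Z_i|X_i)},\qquad-\log P_i(X_i),\qquad\mathbf 1\{X_i\notin\mathcal X_0\} \tag{9}$$
have conditional means $F(P_i)$, $H(P_i)$ and $P_i(\mathcal X\setminus\mathcal X_0)$. Their conditional variances are bounded in terms of the alphabet sizes. By Kolmogorov's inequality for martingales, with probability $1-o(1)$, every tail sum $\sum_{i>t}$ of each variable in (9) is within $n^{2/3}$ of the sum of its conditional means.

Group the competitors of $\mathbf X$ by their first disagreement with it:
$$\frac1{\pi_f(\mathbf X|\mathbf Z)}=1+\sum_{t=0}^{n-1}\Gamma_t,\qquad \Gamma_t=\sum_{\substack{\mathbf x:\ x^t=X^t\\ x_{t+1}\ne X_{t+1}}}\frac{P_{\mathbf X}(\mathbf x)V_f(\mathbf Z|\mathbf x)}{P_{\mathbf X}(\mathbf X)V_f(\mathbf Z|\mathbf X)}.$$
In $\Gamma_t$ the factors with $i\le t$ cancel. Given $(\mathbf X,\mathbf S,\mathbf Z)$, the values $f_i(x^i)$ with $i>t$ retain their prior law, since $x^i\ne X^i$.

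Let $\nu_t(\cdot|x^t)$ be the law of $(Z_{t+1},\dots,Z_n)$ given $X^t=x^t$, averaged over $f$. Extending the sum to all continuations of $X^t$ gives
$$\mathbb E[\Gamma_t\mid\mathbf X,\mathbf S,\mathbf Z]\le M_t\,2^{\sum_{i>t}\xi_i},\qquad M_t=\frac{\nu_t(Z_{t+1},\dots,Z_n|X^t)}{\prod_{i>t}\rho_i(Z_i)}.$$
Factor $\nu_t$ into successive conditional laws. Each resulting ratio has conditional mean at most one, because $Z_i$ has law $\rho_i$ given the past. Hence $\mathbb EM_t\le1$.

Two applications of Markov's inequality show that $\Gamma_t\le n^42^{\sum_{i>t}\xi_i}$ for all $t$, with probability at least $1-2/n$. With (8), we obtain, with probability $1-o(1)$,
$$\log N\le\max_{0\le t\le n}\sum_{i>t}F(P_i)+o(n)\le nF^*+o(n). \tag{10}$$
This completes Part 1.

### D. Converse in Part 2

For $\alpha\in[0,1]$ and $P\in\mathcal P(\mathcal X_0)$, put
$$R(\alpha,P)=\min\{(1-\alpha)H(P),\ \alpha F^*+(1-\alpha)F(P)\}.$$
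If $F^*=0$, this is zero. Otherwise the first term is nonincreasing in $\alpha$, the second is nondecreasing, and they meet at $\alpha=G(P)/(F^*+G(P))$. Thus $\max R(\alpha,P)$ is the right side of (1).

Take codes with vanishing error and distinguishing advantage. Apply (2) with $k=\lceil n^{2/3}\rceil$ and $A=n$. With probability $1-o(1)$,
$$\pi(U|\mathbf X)\prod_{i>\tau}P_i(X_i)\le\pi(U|X^\tau)\le n/N .$$
The estimates for (9) hold for all tails simultaneously, so they hold at $t=\tau$. Using (7), we can fix an outcome on which (10) holds and
$$\log N\le\sum_{i>\tau}H(P_i)+o(n),\qquad\sum_{i>\tau}P_i(\mathcal X\setminus\mathcal X_0)=o(n). \tag{11}$$
If $\mathcal X_0=\emptyset$, this gives $\log N=o(n)$.

Otherwise move the non-rigid mass of each $P_i$, $i>\tau$, to a rigid letter, and call the result $P_i'$. By (11) and uniform continuity, the absolute changes in $H$ and $F$ sum to $o(n)$.

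Let $\bar P$ be the average of the $P_i'$. Since $H$ and $F$ are concave and nonnegative on $\mathcal P(\mathcal X_0)$, (11) and (10) give
$$\log N\le(n-\tau)H(\bar P)+o(n),\qquad\log N\le\tau F^*+(n-\tau)F(\bar P)+o(n).$$
The rate is therefore at most $R(\tau/n,\bar P)+o(1)$.

### E. Achievability in Part 2

We may assume $F^*>0$. Fix $\alpha\in(0,1)$, a small $\epsilon>0$, and $P\in\mathcal P(\mathcal X_0)$ with $H(P)>0$. In particular there are two rigid letters.

Alice first sends a uniform word of length $n_1=\lfloor\alpha n\rfloor$ from a type class approaching a maximizer of $F$. She then sends an independent uniform seed $T$ in binary, using two rigid letters. Neither depends on the message.

By Lemma 3, Alice and Bob now share a key $K$ of $\kappa=\lfloor n_1(F^*-\epsilon)\rfloor$ bits. Up to distance $O(n^{-3})$, it is uniform and independent of $(T,\mathbf Z_1)$, where $\mathbf Z_1$ is Eve's output in the first part.

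There remain $n_2=(1-\alpha)n-O(\log n)$ channel uses, in which Alice uses rigid letters only.

- If $F(P)>0$, take the lists of Lemma 4 with one strategy, $a=0$, $\beta=G(P)+\epsilon$ and $R=F(P)-2\epsilon$.
- If $F(P)=0$, take a single list of $2^{\lceil n_2(G(P)-\epsilon)\rceil}$ distinct words.

Let $2^b$ be the list size. A message consists of a list and a string $v$ of $\min\{b,\kappa\}$ bits. Alice adds the first bits of $K$ to $v$ modulo two and appends fresh random bits to reach length $b$. She sends the entry of the list with this index.

Eve's outputs after $\mathbf Z_1$ arise from the message, $K$ and $T$ through a channel that James does not affect. With an ideal key, the index is uniform and independent of $(T,\mathbf Z_1)$ for every message. So Bob's maximal error vanishes. Moreover, for each $f$, Eve's laws under all messages are within $O(n^{-3})$ of a common law, which gives $\max_{f,P_U}I(U;\mathbf Z)\to0$.

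As $\epsilon\to0$, the rate tends to
$$(1-\alpha)F(P)+\min\{(1-\alpha)G(P),\alpha F^*\}=R(\alpha,P).$$
The endpoints in $\alpha$ follow by continuity. ∎

## Appendix F: Proof of Theorem 3

For Part 1, give $\mathbf X$ to Bob as in Appendix D. Choose a constant $C$ with $2e^{-\gamma^2C^2/8}<(1-\lambda-\mu)/2$. Then (3), with $A=n$ and $k=\lceil C\sqrt n\rceil$, gives $\log N\le(C/2+o(1))\sqrt n\log n$.

For Part 2, use the pulse code with one channel use per slot, $g=2$ and $L=\lceil C\sqrt n\rceil$, for a new constant $C$. Send $r=\lfloor n/(2L)\rfloor$ message digits and pad with zeros. Bob makes no error, and $\log N=r\log L\sim\sqrt n\log n/(4C)$.

Apply Lemma 2 with $c=(1-d)/d$, together with Remark 1. For every message and strategy, the divergence of Eve's output from pure noise is $O(r/L)=O(C^{-2})$. This bounds $I(U;\mathbf Z)$ for every $P_U$. By Pinsker's inequality, it also gives $\mathrm{Adv}^{DS}=O(C^{-1})$. Take $C$ large. ∎

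## Appendix G: Proof of Theorem 4

Let $w=\lfloor2^{na}\rfloor$. There are at most $(2w)^{2wn}$ strategies of width $w$. Conversely, James can store the first $\min\{\lfloor\log w\rfloor,n-1\}$ inputs and let $S_n$ be any Boolean function of them. This gives at least $2^{w/2}$ distinct channels. Hence $\frac1n\log\log|\mathcal V^{G,n}|\to a$.

The strategy $S_i\equiv1$ has width one. Distinguishing secrecy implies $I(U;\mathbf Z)=o(n)$, so Wyner's converse bounds both capacities by $h(d)$. Theorem 1 then gives $C_{a-str}=h(d)$.

Let $0<R<\min\{h(d),1-a\}$. Choose $\beta$ with $\max\{1-h(d),a\}<\beta<1-R$, and apply Lemma 4 to the uniform distribution and all strategies of width $w$. Encode each message as a uniform entry of its own list. Both the maximal error and $\max_{f,P_U}I(U;\mathbf Z)$ vanish.

Finally, suppose $N\ge2^{nR}$ with $R>1-a$, and $\lambda,\mu\to0$. Apply the width version of (3) with $A=n$ and $k=\lceil n^{2/3}\rceil$. Its right side tends to zero, since $2^n/(N(w-2))\to0$ and the other terms vanish as in Appendix D. Its left side tends to one, which is a contradiction. ∎
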